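# A short proof of the Doukhan–Neumann inequalities for sums of weakly dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doukhan and Neumann [Stochastic Process. Appl. 117 (2007) 878–903] proved a Bernstein-type inequality for sums of centred random variables. It assumes factorial bounds on the moments, on the covariances of products, and on the moments of the dependence coefficients. We give a short, self-contained proof with the same assumptions and constants. Cumulants are estimated by pairing terms in the logarithmic series, and the tail bound follows from Markov's inequality for the polynomial $(1+hx/p)^p$. The argument also lowers the power of the deviation in the correction term, and it recovers the Rosenthal-type inequality of the same paper.

*MSC:* 60E15

*Keywords:* Bernstein inequality; Cumulants; Rosenthal inequality; Weak dependence

## 1. Introduction

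Weak dependence in the sense of Doukhan and Louhichi [4] describes the memory of a time series through covariances between its past and its future. It covers many processes that are not mixing. A first exponential inequality in this setting appears in [4]. Kallabis and Neumann [6] obtained one whose leading term is the true variance of the sum, for exponentially decaying dependence coefficients. Doukhan and Neumann [5] extended it to subexponential decay and to noncausal processes.

The proof in [5] has three parts. Iterated centred moments are first estimated by two recursions, with separate computations for four types of dependence. These estimates are transferred to mixed cumulants by a formula of Statulevičius, a weighted sum over set partitions; see Saulis and Statulevičius [9]. Finally, a lemma of Bentkus and Rudzkis [2] is quoted to pass from cumulants to tails. Döring, Jansen and Schubert [3, Theorem 2.5] shortened the proof of that lemma, at the price of a constant factor in front of the exponential.

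We keep the route through cumulants and replace these three parts by two elementary lemmas. In the first, a cumulant of the sum is written as an integral over sequences of times that start at their minimum. Pairing terms at the largest upward step produces a covariance, and what remains is the volume of a simplex. No mixed cumulants, centred moments or recursions occur, and the four types of dependence are treated together. The second lemma is Markov's inequality for $(1+hx/p)^p$ with $p$ even. Only textbook inequalities are used without proof. Since the times are never sorted, we also save a factorial in the cumulant bound, and this sharpens the final inequality.

Several ingredients have predecessors. Splitting a product at its largest time gap is standard; see [4,5,9]. Our identity (10) is an integrated form of the expansion of cumulants over runs of permutations in Arizmendi, Hasebe, Lehner and Vargas [1, Corollary 1.6]; we derive it directly. The comparison of power series in Lemma 5 is taken from the proof of the Bentkus–Rudzkis lemma in [9,3], where it is applied to a truncated exponential series. Using powers in place of exponentials in Markov's inequality is also a known device; see for example Pinelis [8].

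The inequalities are stated in Section 2 and illustrated in Section 3. Section 4 contains the proofs.

## 2. The Bernstein-type and Rosenthal-type inequalities

Throughout, $X_1,\dots,X_n$ are real random variables with mean zero, $S_n=X_1+\dots+X_n$ and $\sigma_n^2=\operatorname{var}(S_n)$. The sequence $(\rho(s))_{s\ge0}$ is nonnegative and nonincreasing, and we write
$$\rho_{k,n}=\sum_{s=0}^{n-1}(s+1)^{k-2}\rho(s).$$
The function $\Psi$ is any function with $0\le\Psi(u,v)\le 2uv$ for all integers $u,v\ge1$. This includes the four choices in [5], namely $2v$, $u+v$, $uv$ and $\alpha(u+v)+(1-\alpha)uv$ with $0<\alpha<1$.

**Theorem 1.** *Let $K,M,L_1,L_2>0$ and $\mu,\nu\ge0$. Assume that*
$$|\operatorname{cov}(X_{s_1}\cdots X_{s_u},X_{t_1}\cdots X_{t_v})|\le K^2M^{u+v-2}((u+v)!)^\nu\,\Psi(u,v)\,\rho(t_1-s_u)\tag{1}$$
*whenever $u,v\ge1$ and $1\le s_1\le\dots\le s_u\le t_1\le\dots\le t_v\le n$. Assume also that, for every integer $k\ge0$,*
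$$\sum_{s=0}^\infty(s+1)^k\rho(s)\le L_1L_2^k(k!)^\mu,\tag{2}$$
$$\mathbb E|X_i|^k\le(k!)^\nu M^k\qquad(1\le i\le n).\tag{3}$$
*Take any positive $A_n\ge\sigma_n^2$ and put*
$$B_n=2(K\vee M)L_2\left(\frac{2^{4+\mu+\nu}nK^2L_1}{A_n}\vee1\right).$$
*Then every $t\ge0$ satisfies*
$$\mathbb P(S_n\ge t)\le\exp\left(-\frac{t^2/2}{A_n+B_n^{1/(\mu+\nu+2)}\,t^{(2\mu+2\nu+3)/(\mu+\nu+2)}}\right),\tag{4}$$
*and even*
$$\mathbb P(S_n\ge t)\le\exp\left(-\frac{t^2/2}{A_n+t^2/y}\right),\qquad\text{where }y=6\vee\left(\frac{t}{6B_n}\right)^{1/(\mu+\nu+1)}.\tag{5}$$

**Remark 2.** (i) Inequality (4) is Theorem 1 of Doukhan and Neumann [5]. Taking $K,M,L_1,L_2$ positive loses nothing, since $S_n=0$ almost surely if one of them vanishes.

(ii) The correction term in (5) is at most $(6B_n)^{1/(\mu+\nu+1)}t^{2-1/(\mu+\nu+1)}$. For $\mu=\nu=0$ this gives the denominator $A_n+6B_nt$, of the classical Bernstein form, whereas (4) has $A_n+B_n^{1/2}t^{3/2}$.

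(iii) Under mixing assumptions, cumulant bounds of the order behind (5) are stated in [9, Chapter 4]. Doukhan and Neumann [5, proof of Lemma 14] report that they could not verify a step of that argument. We do not use it.

(iv) We do not claim that the power of $t$ in (5) is optimal. Under semiexponential $\tau$-mixing and tail conditions, Merlevède, Peligrad and Rio [7] obtain faster decay for large $t$, with unspecified constants and an upper bound in place of the variance.

The same cumulant estimate gives Theorem 3 of [5], with $M$ in place of $M\vee K$.

**Theorem 3.** *Let $p$ be a positive integer and let $X_1,\dots,X_n$ have finite moments of order $p$. Assume that (1) holds with $\nu=0$ whenever $u+v\le p$, and that $\mathbb E|X_i|^{p-2}\le M^{p-2}$ for all $i$. If $Z$ is standard normal, then*
$$|\mathbb ES_n^p-\sigma_n^p\,\mathbb EZ^p|\le B_{p,n}\sum_{1\le u<p/2}A_{u,p}K^{2u}M^{p-2u}n^u,$$
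*where the right-hand side is zero for $p\le2$, and*
$$B_{p,n}=(p!)^22^p\max_{2\le k\le p}\rho_{k,n}^{p/k},\qquad A_{u,p}=\frac1{u!}\sum_{\substack{k_1+\dots+k_u=p\\k_1,\dots,k_u\ge2}}\frac{p!}{k_1!\cdots k_u!}.$$

## 3. An application

Suppose that $|X_i|\le M$ and that the sequence is $\eta$-dependent with coefficients $e^{-ar}$, for some $a>0$. This means that, for indices as in (1),
$$|\operatorname{cov}(g_1(X_{s_1},\dots,X_{s_u}),g_2(X_{t_1},\dots,X_{t_v}))|\le(u\operatorname{Lip}g_1+v\operatorname{Lip}g_2)\,e^{-a(t_1-s_u)}$$
for all $g_1,g_2$ that are bounded by $1$ and Lipschitz for the $\ell^1$ norm.

As in [5, Proposition 8], take for $g_1,g_2$ the products of the coordinates, each divided by $M$ and truncated to $[-1,1]$. This gives (1) with $\nu=0$, $K^2=M$, $\Psi(u,v)=u+v$ and $\rho(s)=e^{-as}$. Condition (2) holds with $\mu=1$ and $L_1=L_2=(1-e^{-a})^{-1}$, because
$$\sum_{s\ge0}(s+1)\cdots(s+k)e^{-as}=k!\,(1-e^{-a})^{-k-1}.$$
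Hence (5) yields
$$\mathbb P(S_n\ge t)\le\exp\left(-\frac{t^2/2}{A_n+(6B_n)^{1/2}t^{3/2}}\right).$$
If $a$ and $M$ are fixed and $A_n=\sigma_n^2\asymp n$, the correction term is negligible for $t=o(n^{2/3})$. The corresponding range for (4) is $t=o(n^{3/5})$.

## 4. Proofs

Define numbers $c_k$ by the identity of formal power series
$$\sum_{j\ge0}\frac{\mathbb ES_n^j}{j!}z^j=\exp\Big(\sum_{k\ge1}c_kz^k\Big).\tag{6}$$
If only $p$ moments exist, we read (6) modulo $z^{p+1}$. Thus $\Gamma_k=k!\,c_k$ is the $k$-th cumulant of $S_n$, and $c_1=0$, $c_2=\sigma_n^2/2$.

**Lemma 4.** *Let $k\ge3$ and let the $X_i$ have finite moments of order $k$. If (1) holds for $u+v\le k$ and (3) holds for all orders up to $k-2$, then*
$$|c_k|\le\tfrac32\,nK^2(12M)^{k-2}(k!)^\nu\rho_{k,n}.\tag{7}$$

**Proof.** *Step 1: an integral formula.* Put $Y_x=X_{\lceil x\rceil}$ for $0<x\le n$. Then $S_n=\int_0^nY_x\,dx$, so
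$$\frac{\mathbb ES_n^j}{j!}=\int_{0<x_1<\dots<x_j\le n}\mathbb E[Y_{x_1}\cdots Y_{x_j}]\,dx.\tag{8}$$
Taking logarithms in (6) gives
$$c_k=\sum_{m=1}^k\frac{(-1)^{m-1}}m\sum_{\substack{k_1+\dots+k_m=k\\k_1,\dots,k_m\ge1}}\ \prod_{l=1}^m\frac{\mathbb ES_n^{k_l}}{k_l!}.\tag{9}$$
By (8), the inner sum is an integral over all lists of $m$ nonempty increasing blocks of times, of total length $k$. Permuting the blocks changes neither the measure nor the integrand, and outside a null set exactly one block contains the smallest time. Dividing by $m$ therefore amounts to keeping only the lists that begin with the smallest time.

We now write each list as a single sequence with cuts. Let $D$ be the set of $x\in(0,n]^k$ with distinct coordinates of which $x_1$ is the smallest. A set $C\subseteq\{1,\dots,k-1\}$ divides $x$ into $|C|+1$ blocks, by a cut after each position in $C$. Let $\pi_C(x)$ be the product of $\mathbb E[Y_{x_a}\cdots Y_{x_b}]$ over these blocks $(x_a,\dots,x_b)$. All blocks are increasing exactly when $C$ contains $\operatorname{Des}(x)=\{j:x_{j+1}<x_j\}$. So (9) becomes
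$$c_k=\int_D\ \sum_{C\supseteq\operatorname{Des}(x)}(-1)^{|C|}\pi_C(x)\,dx.\tag{10}$$

*Step 2: pairing.* Fix $x\in D$. Let $r=r(x)=\max_j(x_{j+1}-x_j)$, and let $i$ be the first index attaining this maximum. Since $x_2>x_1$, we have $r>0$ and hence $i\notin\operatorname{Des}(x)$. The sets in (10) thus fall into pairs $C$, $C\cup\{i\}$ with $i\notin C$, and the two members of a pair have opposite signs.

If $(x_a,\dots,x_b)$ is the block of $C$ that contains $x_i$ and $x_{i+1}$, then $\pi_C(x)-\pi_{C\cup\{i\}}(x)$ equals
$$\operatorname{cov}(Y_{x_a}\cdots Y_{x_i},\,Y_{x_{i+1}}\cdots Y_{x_b})$$
times the expectations of the other blocks. We bound the covariance by (1), using $\lceil x_{i+1}\rceil-\lceil x_i\rceil\ge\lfloor r\rfloor$ and $\Psi(u,v)\le2uv\le k^2/2$. Any other block has length $l\le k-2$, and by Hölder's inequality and (3) its expectation has modulus at most $(l!)^\nu M^l$. The product of the factorials of all block lengths is at most $k!$. Hence
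$$|\pi_C(x)-\pi_{C\cup\{i\}}(x)|\le\tfrac12k^2K^2M^{k-2}(k!)^\nu\rho(\lfloor r\rfloor).\tag{11}$$

As $k\ge3$, we can choose $j\in\{1,k-1\}$ with $j\ne i$. If $j\in C$, both members of the pair have a block of length one, and both terms vanish because the variables are centred. So at most $2^{k-3}$ pairs contribute.

*Step 3: integration.* Split $D$ according to the $k-1$ values of $i$. On each part, use the coordinates $x_1$, $r=x_{i+1}-x_i$ and
$$d_j=r-(x_{j+1}-x_j)\qquad(1\le j\le k-1,\ j\ne i).$$
This linear change of variables has determinant $\pm1$. The $k-2$ numbers $d_j$ are nonnegative, and their sum is $(k-1)r-(x_k-x_1)\le(k-1)r$. They therefore lie in a simplex of volume $((k-1)r)^{k-2}/(k-2)!$, and
$$\int_D\rho(\lfloor r(x)\rfloor)\,dx\le n\frac{(k-1)^{k-1}}{(k-2)!}\int_0^nr^{k-2}\rho(\lfloor r\rfloor)\,dr\le n\frac{(k-1)^{k-1}}{(k-2)!}\rho_{k,n}.$$
With (10), (11) and the count of pairs, this gives
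$$|c_k|\le2^{k-4}e_k\,nK^2M^{k-2}(k!)^\nu\rho_{k,n},\qquad e_k=\frac{k^2(k-1)^{k-1}}{(k-2)!}.$$
Here $e_3=36$ and
$$\frac{e_{k+1}}{e_k}=\Big(1+\frac1k\Big)^2\Big(1+\frac1{k-1}\Big)^k\le\Big(\frac43\Big)^2\Big(\frac32\Big)^3=6,$$
since both factors decrease in $k$. Thus $e_k\le6^{k-1}$, and (7) follows. □

**Lemma 5.** *If $p\ge2$ is even and $\mathbb ES_n^p<\infty$, then for all $h,t\ge0$,*
$$\mathbb P(S_n\ge t)\le\exp\Big(-ht+\frac{h^2t^2}{2p}+\sum_{k=2}^p|c_k|h^k\Big).$$

**Proof.** The variable $W=(1+hS_n/p)^p$ is nonnegative. On $\{S_n\ge t\}$ it is at least $\exp(ht-h^2t^2/(2p))$, because $\log(1+w)\ge w-w^2/2$ for $w\ge0$. By (6), for $j\le p$ the number $|\mathbb ES_n^j|/j!$ is at most the coefficient of $z^j$ in $\exp(\sum_{k=2}^p|c_k|z^k)$, a series with nonnegative coefficients. Since $\binom pjp^{-j}\le1/j!$, we get
$$\mathbb EW\le\sum_{j=0}^p\frac{|\mathbb ES_n^j|}{j!}h^j\le\exp\Big(\sum_{k=2}^p|c_k|h^k\Big).$$
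Now apply Markov's inequality to $W$. □

**Proof of Theorem 1.** We may assume $t>0$. By the definition of $y$, we have $y^{\mu+\nu+2}\ge6\,y^{\mu+\nu+1}\ge t/B_n$. So (5) implies (4). Put
$$h=\frac t{A_n+t^2/y},\qquad\theta=\frac{ht}y=\frac{t^2}{A_ny+t^2}.$$
Then (5) asserts that $\mathbb P(S_n\ge t)\le e^{-ht/2}$, and
$$\sum_{j\ge1}\theta^j=\frac{t^2}{A_ny}.\tag{12}$$

Suppose first that $y=6$. Since $3^j/j!\le6$ for all $j$, (12) gives
$$e^{ht/2}=e^{3\theta}\le1+6\sum_{j\ge1}\theta^j=1+\frac{t^2}{A_n}.$$
The assertion follows from Cantelli's inequality, $\mathbb P(S_n\ge t)\le\sigma_n^2/(\sigma_n^2+t^2)\le(1+t^2/A_n)^{-1}$.

Suppose now that $y>6$, so that $6B_ny^{\mu+\nu}=t/y$. Let $p$ be the largest even integer not exceeding $2y-3$. Then $p\ge8$ and $2y<p+5$, whence $y/p\le13/16$. For $3\le k\le p$, the inequality of arithmetic and geometric means gives
$$k!/2=3\cdot4\cdots k\le\Big(\frac{k+3}2\Big)^{k-2}\le y^{k-2}.$$
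Write $R=(2^{4+\mu+\nu}nK^2L_1/A_n)\vee1$. Then $nK^2L_1\le2^{-4-\mu-\nu}A_nR^{k-2}$ and $12ML_2R\le6B_n$. Lemma 4 and (2) now show that, for $3\le k\le p$,
$$\begin{aligned}|c_k|&\le\tfrac32\,nK^2L_1(12ML_2)^{k-2}(k!)^{\mu+\nu}\\&\le\tfrac3{32}A_n(6B_n)^{k-2}(k!/2)^{\mu+\nu}\le\tfrac3{32}A_n(t/y)^{k-2}.\end{aligned}$$
By (12) and $c_2\le A_n/2$,
$$\sum_{k=2}^p|c_k|h^k\le\frac{A_nh^2}2\Big(1+\frac3{16}\sum_{j\ge1}\theta^j\Big)=\frac{h^2}2\Big(A_n+\frac3{16}\,\frac{t^2}y\Big).$$
Lemma 5 and $1/p\le13/(16y)$ finally yield
$$\mathbb P(S_n\ge t)\le\exp\left(-ht+\frac{h^2}2\Big(A_n+\frac{13}{16}\,\frac{t^2}y+\frac3{16}\,\frac{t^2}y\Big)\right)=e^{-ht/2}.\qquad\square$$

**Proof of Theorem 3.** The case $p\le2$ is trivial, so let $p\ge3$. We claim that
$$|\Gamma_k|\le n(k!)^22^kK^2M^{k-2}\rho_{k,n}\qquad(2\le k\le p).\tag{13}$$
For $k=2$, condition (1) gives $\sigma_n^2\le4nK^2\rho_{2,n}$. For $k\ge3$, Lyapunov's inequality provides (3) with $\nu=0$ up to order $p-2$, and (13) follows from Lemma 4 because $6^{k-2}\le2\,k!$.

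From here we argue as in [5]. Comparing coefficients in (6) gives
$$\mathbb ES_n^p=\sum_{1\le u\le p/2}\frac1{u!}\sum_{\substack{k_1+\dots+k_u=p\\k_1,\dots,k_u\ge2}}\frac{p!}{k_1!\cdots k_u!}\,\Gamma_{k_1}\cdots\Gamma_{k_u}.$$
For even $p$, the term $u=p/2$ equals $\sigma_n^p\,\mathbb EZ^p$. For odd $p$ there is no such term, and $\mathbb EZ^p=0$. In the other terms we use $\prod_lk_l!\le p!$ and
$$\prod_l\rho_{k_l,n}=\prod_l\big(\rho_{k_l,n}^{p/k_l}\big)^{k_l/p}\le\max_{2\le k\le p}\rho_{k,n}^{p/k}.$$
Together with (13), these give $|\Gamma_{k_1}\cdots\Gamma_{k_u}|\le B_{p,n}K^{2u}M^{p-2u}n^u$. Summing proves the theorem. □
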